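# AdamK: How Closely Momentum Alone Can Reproduce Adam under Gaussian Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamS (Zhang, Wang and Chen, 2025) replaces Adam's second moment by a function of the momentum and the current gradient. In a model of independent Gaussian gradients, its authors argue that it behaves like Adam when the signal dominates the noise. We determine how well any such update can do in that model, over all signal and noise levels at once.

We measure the relative mean-square error of the $n$-step displacement, against Adam with $\epsilon=0$ and $\beta_2\ge\beta_1$. As $\beta_1\to1$ and $n(1-\beta_1)\to\infty$, the least worst-case error of an optimizer whose only state is Adam's momentum is
$$(1+o(1))\sqrt{\frac{1-\beta_1}{2\pi}}.$$
The update $\operatorname{sign}(m_{t-1})\exp\!\big(-\tfrac12(g_t/m_{t-1}-1)^2\big)$, which we call *AdamK*, attains this value. Every constant tuning of AdamS has worst-case error at least $1-o(1)$. Under additive Gaussian noise, we also bound the finite-horizon distance between the iterates of AdamK and AdamW on smooth nonconvex objectives. Some assumption on the noise shape is necessary: for mixtures of two Gaussians, no uniformly bounded coordinate-wise rule of this kind asymptotically beats the zero update.

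## 1 Introduction

Adam and AdamW (Kingma and Ba, 2015; Loshchilov and Hutter, 2019) store two numbers per parameter, which is a substantial cost for large language models. A cheaper optimizer that follows the same trajectory would be especially useful, since existing training recipes would carry over.

Zhang, Wang and Chen (2025) propose AdamS for this purpose. It keeps the momentum and discards the second moment. Besides experiments and a convergence theorem, they support it by comparing the two denominators for independent $\mathcal N(\mu,\sigma^2)$ gradients. The comparison gives agreement when $\mu\gg\sigma$.

In this paper, we ask whether that restriction is the price of discarding the second moment. It is not. A different function of the same two inputs follows Adam at every signal-to-noise ratio. The true price is a small amount of extra variance, which we compute with its leading constant.

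We make the following contributions.

- **Optimal construction.** AdamK has the state of AdamS and no denominator hyperparameter. In the Gaussian model, as $\beta_1\to1$, it reproduces Adam's displacement over windows of $n\gg(1-\beta_1)^{-1/2}$ steps (Theorem 3.1). With additive Gaussian noise, it also tracks AdamW on smooth objectives over finite horizons (Theorem 3.3).
- **Matching lower bound.** No rule based on the same momentum improves the order of this window length or the leading constant of the error. The bound allows time dependence, randomization and interaction between coordinates, and does not assume scale invariance.
- **The position of AdamS.** For pure Gaussian noise, AdamS with its default $(0.9,0.95)$ is the scale-invariant update best correlated with long-memory Adam in a single step (Proposition 2.2). Yet no constant tuning follows Adam across all signal levels as $\beta_1\to1$ (Proposition 2.3).

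Section 2 presents the design, and Section 3 states the guarantees and their limits. The longer proofs are in the appendices.

### 1.1 Related Works

**Adam as damped sign descent.** Balles and Hennig (2018) interpret Adam as sign descent damped by $(1+\sigma^2/\mu^2)^{-1/2}$. For $\beta_1=\beta_2$, Orvieto and Gower (2025) make this exact through a moving average of $(g_t-m_{t-1})^2$. They also report an empirical gap between Adam and tuned Signum. AdamK builds on this interpretation and estimates the damping factor without storing the average.

**One-state optimizers.** Signum (Bernstein et al., 2018), Lion (Chen et al., 2023) and AdamS store only a momentum. Balles and Hennig note that the mean of a Gaussian sign, $\operatorname{erf}(\mu/(\sqrt2\sigma))$, approximates Adam's update. Dadsetan, Rosati and Rudzicz (2026) use this approximation in their work on the one-state method ZEMA. The two curves have the same limit at infinity, but their slopes at zero differ by the factor $\sqrt{2/\pi}$, so the discrepancy does not vanish. Gating an update by its agreement with the current gradient also appears in cautious optimizers (Liang et al., 2024).

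**Lower bounds.** Kim (2026) and Tao et al. (2026) prove stationarity lower bounds for particular optimizers, including Adam and sign methods. We instead bound how well a whole class can follow Adam, and we know of no earlier minimax result for this question. Our proof adapts the likelihood-ratio method of Barankin (1949); see also Brown and Low (1996). The additional ingredient is a family of priors with identical momentum marginals, which prevents errors at different steps from cancelling.

## 2 Motivation and Design Choices of AdamK

### 2.1 Motivation and the Gaussian Model

Throughout, $\beta_1,\beta_2$ are Adam's parameters, and
$$a=1-\beta_1,\qquad b=1-\beta_2,\qquad 0<b\le a\le\tfrac1{10},\qquad s^2=\frac a{2-a}.$$
The letters $c,C,a_0$ denote positive absolute constants, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

**Assumption 2.1 (Gaussian model).** In each of $d$ independent coordinates, $g_t=\mu+\sigma\xi_t$ for $t\in\mathbb Z$, with $\xi_t$ independent standard normal variables. The unknown parameters $\mu\in\mathbb R$ and $\sigma>0$ may differ between coordinates.

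Adam's stationary buffers and update are, coordinate-wise,
$$m_t=a\sum_{j\ge0}\beta_1^jg_{t-j},\qquad v_t=b\sum_{j\ge0}\beta_2^jg_{t-j}^2,\qquad A_t=\frac{m_t}{\sqrt{v_t}}.$$

A *momentum-only rule* is a sequence of updates $u_t=\phi_t(m_{t-1},g_t)\in\mathbb R^d$. The measurable maps $\phi_t$ may couple coordinates, and may depend on $a,b,n$ and an independent random seed. For integrability, we require them to have at most polynomial growth, uniformly in the seed. The *tracking error* over $n$ steps is
$$\mathcal R_n(u)=\sup_{\mu,\sigma}\frac{\mathbb E\big|\sum_{t=1}^n(u_t-A_t)\big|^2}{\mathbb E\big|\sum_{t=1}^nA_t\big|^2},\qquad \mathcal R_n^*=\inf_u\mathcal R_n(u),$$
where $|\cdot|$ is the Euclidean norm. The zero update has error $1$.

One sample cannot estimate $\sigma$ accurately. However, the weights add up many updates, so it is enough to be right on average. For $g\sim\mathcal N(\mu,\sigma^2)$, $m\in\mathbb R$ and $h>0$, the Gaussian convolution formula gives
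$$\mathbb E\exp\Big(-\frac{(g-m)^2}{2h^2}\Big)=\frac h{\sqrt{h^2+\sigma^2}}\exp\Big(-\frac{(m-\mu)^2}{2(h^2+\sigma^2)}\Big).\tag{1}$$
At $m=\mu$ and $h=|\mu|$, this is exactly Adam's damping factor. We therefore let the momentum supply both the center and the width of the kernel.

### 2.2 The Design of AdamK

> **Algorithm 1: AdamW, AdamS and AdamK** (coordinate-wise)
>
> 1. Compute a stochastic gradient $g_t$ at $w_{t-1}$.
> 2. Set $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$.
> 3. Choose the update $u_t$.
>    - AdamW: $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$ and $u_t=A_t=m_t/\sqrt{v_t}$.
>    - AdamS: $u_t=m_t\big/\big(\sqrt{\gamma m_{t-1}^2+(1-\gamma)g_t^2}+\epsilon\big)$.
>    - AdamK: $u_t=K_t=\operatorname{sign}(m_{t-1})\exp\big(-(g_t-m_{t-1})^2/(2m_{t-1}^2)\big)$.
> 4. Set $w_t=(1-\eta\lambda)w_{t-1}-\eta u_t$.

We set $K_t=0$ if $m_{t-1}=0$. The denominator parameter of AdamS is written $\gamma$, so that it can be tuned separately from $\beta_2$.

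AdamK is scale invariant and satisfies $|K_t|\le1$. Let $\mathcal F_{t-1}$ denote the past and put $m=m_{t-1}$. Applying (1) with $h=|m|$ and with $h=|m|/\sqrt2$ gives
$$\mathbb E[K_t\mid\mathcal F_{t-1}]=\frac m{\sqrt{m^2+\sigma^2}}\,e^{-\frac{(m-\mu)^2}{2(m^2+\sigma^2)}},\qquad \mathbb E[K_t^2\mid\mathcal F_{t-1}]\le\frac{|m|}{\sqrt{m^2+2\sigma^2}}.\tag{2}$$
Since $m-\mu$ has standard deviation $s\sigma$, the exponential is close to one at every signal level.

### 2.3 The Properties of AdamS

AdamS is itself the exact solution of a narrower problem. The target $m_t/\sigma$ below is the limit of $A_t$ as $\beta_2\to1$ when $\mu=0$.

**Proposition 2.2.** *Let Assumption 2.1 hold with $d=1$ and $\mu=0$. Let $u=\phi(m_{t-1},g_t)$ be nonzero, square integrable and invariant under a common positive rescaling of its arguments. Then*
$$\frac{\mathbb E[u\,m_t/\sigma]}{\|u\|_2\,\|m_t/\sigma\|_2}\le\frac{\sqrt\pi}2.$$
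*Equality holds exactly for positive multiples of AdamS with $\epsilon=0$ and $\gamma=(1+\beta_1)/2$.*

*Proof.* Take $\sigma=1$. The vector $(m_{t-1}/s,g_t)$ is standard normal, so its length $\varrho$ is independent of its direction. Both $u$ and $m_t/\varrho$ depend only on the direction. The displayed ratio therefore equals $\mathbb E\varrho/\|\varrho\|_2=\sqrt\pi/2$ times the cosine between $u$ and $m_t/\varrho$. Finally, $\gamma m_{t-1}^2+(1-\gamma)g_t^2$ is proportional to $\varrho^2$ exactly when $\gamma=(1+\beta_1)/2$. ∎

For $\beta_1=0.9$ this gives $\gamma=0.95$, the value recommended by Zhang, Wang and Chen. The difficulty for AdamS is that different signal levels need different learning-rate multipliers.

**Proposition 2.3.** *Let Assumption 2.1 hold with $a\le a_0$. Let $u$ be $\kappa$ times the AdamS update, for any constants $\kappa\ge0$, $\gamma\in(0,1)$ and $\epsilon\ge0$. For all $n$ and $d$,*
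$$\mathcal R_n(u)\ge1-\frac C{\log(1/a)}.$$
*With the inherited learning rate $\kappa=1$, we have $\mathcal R_n(u)\ge c\log^2(1/a)$.*

*Proof.* See Appendix C. ∎

## 3 Tracking Guarantees and Their Optimality

Write $m_t=\mu+\sigma y_t$. Then $y_t$ is a centered Gaussian Markov chain with covariance $s^2\beta_1^{|t-r|}$. Define
$$V_n=\operatorname{Var}\sum_{t=1}^ny_t=n-\frac{2\beta_1(1-\beta_1^n)}{1-\beta_1^2},\qquad r_n=\frac{ns}{\sqrt\pi\,V_n}.$$
Summing the covariances gives $c\min\{n^2s^2,n\}\le V_n\le\min\{n^2s^2,n\}$. Hence $r_n\asymp\sqrt a+1/(n\sqrt a)$.

**Theorem 3.1.** *Let Assumption 2.1 hold. For $0<b\le a\le a_0$ and all $n,d\ge1$,*
$$c\min\{1,r_n\}\le\mathcal R_n^*\le\mathcal R_n(K)\le(1+Ca^{1/4})\,r_n.$$
*Along any sequence of parameters with $a\to0$ and $n\sqrt a\to\infty$,*
$$\mathcal R_n^*=(1+o(1))\,r_n.$$
*If also $na\to\infty$, this equals $(1+o(1))\sqrt{a/(2\pi)}$.*

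*Proof.* See Appendix A. ∎

Thus, as $a\to0$, vanishing error is possible exactly when $n\sqrt a\to\infty$. Individual steps cannot be reproduced, but windows much shorter than the momentum's own memory $1/a$ can. Up to logarithms, the convergence theorem for AdamS uses $a\asymp T^{-1/2}$ and $b\asymp T^{-1}$. At these values, the optimal relative root-mean-square error over $T$ steps is of order $T^{-1/8}$.

Assumption 2.1 describes a linear objective. We next let each optimizer evaluate gradients at its own iterates.

**Assumption 3.2 (Smooth objective, additive noise).** The gradients are $g_{t,i}=\partial_if(w_{t-1})+\sigma_i\xi_{t,i}$, with constants $\sigma_i>0$. The $\xi_t$ are i.i.d. Gaussian vectors with standard normal, possibly correlated, coordinates. The functions $F_i=\partial_if/\sigma_i$ satisfy
$$|F_i(w)-F_i(w')|\le\sum_jL_{ij}|w_j-w_j'|,\qquad\sum_jL_{ij}\le L,\qquad|F_i|\le G,$$
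where $G=\infty$ is allowed.

**Theorem 3.3.** *Let Assumption 3.2 hold. Run AdamK and AdamW with the same noise and the same $\eta,\lambda,\beta_1$, where $0\le\eta\lambda\le1$ and $\lambda\max_i|w_{0,i}|\le1$. Warm up their buffers at $w_0$, meaning that $w_t=w_0$ for $t\le0$. Put*
$$\vartheta=\min\{G,1\}+\sqrt a,\qquad\ell=\min\{G,\ \eta L\sqrt a/b^{3/2}\}.$$
*Then, for every $n\ge1$,*
$$\max_i\|w^K_{n,i}-w^A_{n,i}\|_2\le C\eta\,e^{\eta Ln}\Big(\sqrt{n\vartheta}+n\vartheta(\sqrt a+\ell)\Big).$$

*Proof.* See Appendix B. ∎

For example, fix an objective with bounded gradient and Hessian, and use the scaling behind Adam's stochastic differential equation (Malladi et al., 2022):
$$\sigma_i\asymp\eta^{-1},\qquad a\asymp\eta^2,\qquad n\asymp\eta^{-2}.$$
Then $G,L,\vartheta,\ell=O(\eta)$, and the bound is $O(\sqrt\eta)=O(a^{1/4})$. Drift, noise and momentum all matter at this scale, and one buffer reproduces all three along the same noise path.

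The convergence theorem for AdamS allows general sub-Gaussian noise. Tracking by bounded rules does not extend that far, even for symmetric unimodal noise.

**Proposition 3.4.** *Let $d=1$ and fix $B<\infty$. Extend the supremum in $\mathcal R_n$ to all i.i.d. noise laws $\frac12\mathcal N(0,\sigma_1^2)+\frac12\mathcal N(0,\sigma_2^2)$. As $a\to0$, every momentum-only rule with $|u_t|\le B$ has error at least $1-o(1)$, uniformly in $n$, $b\le a$ and the rule.*

*Proof.* See Appendix C. ∎

## 4 Discussion and Conclusion

Under Gaussian noise, the proposal that momentum can serve as the normalizer holds well beyond the regime $\mu\gg\sigma$. As $\beta_1\to1$, the momentum and the current gradient suffice to recover Adam's displacement at every signal level.

The remaining error has a simple source. In a pure-noise coordinate, the gradient lands within $|m_{t-1}|$ of the momentum on a fraction of order $\sqrt a$ of the steps. On those steps the coordinate looks like one with a small, reliable gradient, where Adam takes a step of order one. Any accurate momentum-only rule must respond in the same way. The proof of Theorem 3.1 shows that other steps cannot undo the resulting variance.

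## Limitations

Our results concern agreement with Adam. They do not say that an optimizer which departs from Adam reaches a worse loss, and we report no experiments. The sharp constant is asymptotic, and we do not claim that $a_0$ covers $\beta_1=0.9$. The guarantees assume warmed-up buffers and Gaussian noise of constant variance. The lower bound does not cover rules that keep a nonlinear buffer, keep additional statistics, or use the weights as memory.

## Appendix A: Proof of Theorem 3.1

Sums over $t$ run from $1$ to $n$. Let $\varphi_\tau$ be the $\mathcal N(0,\tau^2)$ density and $\varphi=\varphi_1$. Put $\psi(x)=x/\sqrt{1+x^2}$, so that $0\le\psi'\le1$ and $|\psi''|\le1$.

### A.1 Useful Lemmas

We work in one coordinate. Adam and AdamK are scale invariant, so we take $\sigma=1$. Define
$$\theta=\psi(\mu),\qquad S=n\theta+\sum_ty_t,\qquad D^2=\mathbb ES^2=n^2\theta^2+V_n.$$
Note that $\min\{|\mu|,1\}\le\sqrt2|\theta|$, that $D^2\le2n^2$, and that $b\le2s^2$.

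The first lemma controls Adam's denominator. Write $\omega_j=b\beta_2^j$.

**Lemma A.1.**

*(i) For any gradient sequence with $\mathbb E[e^{-xg_t^2}\mid\mathcal F_{t-1}]\le(1+2x)^{-1/2}$ for all $t$ and $x\ge0$, we have $\|v_t^{-1/2}\|_8\le C$. The hypothesis holds if $g_t$ is conditionally a mixture of Gaussians with variances at least one.*

*(ii) There is $W_t$ with $\|W_t\|_8\le C\sqrt b$ such that, simultaneously for all $x\in\mathbb R$,*
$$\Big|\Big(\sum_j\omega_j(x+\xi_{t-j})^2\Big)^{1/2}-\sqrt{1+x^2}\Big|\le W_t.$$

*Proof.* (i) Let $N=\lfloor1/b\rfloor\ge10$. For $j<N$ we have $\omega_j\ge b/e\ge1/(3N)$. Successive conditioning gives
$$\mathbb Ee^{-xv_t}\le\Big(1+\frac{2x}{3N}\Big)^{-N/2}\le(1+x/15)^{-5}.$$
Hence $\mathbb Ev_t^{-4}=\frac16\int_0^\infty x^3\,\mathbb Ee^{-xv_t}\,dx\le C$. The statement about Gaussian mixtures follows from (1).

(ii) Take $W_t=2|\sum_j\omega_j\xi_{t-j}|+|\sum_j\omega_j(\xi_{t-j}^2-1)|$, and use $|\sqrt p-\sqrt q|\le|p-q|/\sqrt q$. Since $\sum_j\omega_j^2\le b$, the Marcinkiewicz–Zygmund inequality gives the moment bound. ∎

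The next two lemmas compare both optimizers with $S$.

**Lemma A.2.** $\|\sum_tA_t-S\|_2\le CsD$.

*Proof.* Let $\bar v_t=\sum_j\omega_j\xi_{t-j}^2$ and $\Delta_t=\bar v_t^{-1/2}-1$. Then
$$A_t-\theta-y_t=\theta\,\frac{\sqrt{1+\mu^2}-\sqrt{v_t}}{\sqrt{v_t}}+y_t\big(v_t^{-1/2}-\bar v_t^{-1/2}\big)+y_t\Delta_t.$$
By Lemma A.1, the first term has $L^2$ norm at most $Cs|\theta|$.

The triangle inequality in weighted $\ell^2$ gives $|\sqrt{v_t}-\sqrt{\bar v_t}|\le|\mu|$. Together with Lemma A.1(i), this yields $\|v_t^{-1/2}-\bar v_t^{-1/2}\|_4\le C\min\{|\mu|,1\}$. So the second term also has $L^2$ norm at most $Cs|\theta|$. Summed over $t$, these two terms contribute at most $Csn|\theta|$.

For the third term, write $y_t=\sum_rp_{tr}\xi_r$ with $p_{tr}=a\beta_1^{t-r}\mathbf 1_{r\le t}$. Then
$$\sum_ty_t\Delta_t=\sum_{r\le n}\xi_r\sum_tp_{tr}\Delta_t.$$
The $\Delta_t$ depend only on the absolute values of the noise. The signs of the noise are independent and uniform, so the summands indexed by $r$ are orthogonal. Lemma A.1 gives $\|\Delta_t\|_4\le C\sqrt b$. By Hölder's inequality, the second moment of the sum is at most
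$$Cb\sum_r\Big(\sum_tp_{tr}\Big)^2=CbV_n.\qquad∎$$

**Lemma A.3.** $\|\sum_t\mathbb E[K_t\mid\mathcal F_{t-1}]-S\|_2\le CsD$.

*Proof.* By (2), the conditional mean is $H_\mu(y_{t-1})$, where
$$H_\mu(y)=\psi(\mu+y)+Q(\mu+y,y),\qquad Q(x,y)=\psi(x)\big(e^{-y^2/(2(1+x^2))}-1\big).$$
We have $|Q|\le y^2/2$ and $|\partial_xQ|\le y^2$. The bounds on $\psi'$ and $\psi''$ give $|\psi(\mu+y)-\psi(\mu)-\psi(y)|\le|y|\min\{|\mu|,1\}$. Thus
$$|H_\mu(y)-\theta-H_0(y)|\le\sqrt2|\theta|(|y|+y^2),$$
which contributes at most $Csn|\theta|$ to the sum.

The function $e(y)=H_0(y)-y$ is odd and satisfies $|e(y)|\le|y|^3$. Expanding it in Hermite polynomials gives
$$|\mathbb E\,e(y_t)e(y_r)|\le\beta_1^{|t-r|}\,\mathbb E\,e(y_0)^2\le15s^6\beta_1^{|t-r|}.$$
Hence $\|\sum_te(y_{t-1})\|_2^2\le15s^4V_n$.

Finally, replacing $\sum_ty_{t-1}$ by $\sum_ty_t$ costs $\|y_0-y_n\|_2^2=2s^2(1-\beta_1^n)\le Cs^2V_n$. ∎

The lower bound needs one approximation fact. Let $\mathcal H=L^2(\varphi(x)\,dx\,dz)$, and define
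$$k(x,z)=\operatorname{sign}(x)e^{-z^2/(2x^2)},\qquad\chi_{\nu,\tau}(x,z)=e^{\nu x-\nu^2/2}\varphi_\tau(z)$$
for $\nu\in\mathbb R$ and $\tau>0$. Direct integration and (1) give
$$\|k\|_{\mathcal H}^2=\sqrt2,\qquad\langle k,\chi_{\nu,\tau}\rangle=\int\psi(x/\tau)\,\varphi(x-\nu)\,dx.\tag{3}$$
Call a finite sum $\chi=\sum_j\alpha_j\chi_{\nu_j,\tau_j}$ *balanced* if $\sum_{j:\nu_j=\nu}\alpha_j=0$ for every $\nu$. Balanced sums form a linear space.

**Lemma A.4.** *The function $k$ lies in the closure of the balanced sums in $\mathcal H$.*

*Proof.* Let $F$ be orthogonal to all balanced sums. Since $\|\chi_{\nu,\tau'}\|_{\mathcal H}\to0$ as $\tau'\to\infty$, it is orthogonal to every $\chi_{\nu,\tau}$. Exponentials span a dense subspace of $L^2(\varphi)$. So for each $\tau$,
$$\int F(x,z)\varphi_\tau(z)\,dz=0\quad\text{for almost every }x.$$
Taking rational $\tau$ and using continuity, this holds for almost every $x$ simultaneously for all $\tau>0$. Now take $\tau=|x|$. Since $k(x,z)=\sqrt{2\pi}\,x\,\varphi_{|x|}(z)$, we obtain $\langle F,k\rangle=0$. ∎

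### A.2 Proof of the Upper Bound

We first show that
$$\mathbb EK_t^2\le\frac s{\sqrt\pi}\Big(1+\frac{\theta^2}{s^2}\Big).\tag{4}$$
The even function $x\mapsto\mathbb E|x+\xi_0|$ has second derivative $2\varphi(x)$, so it is at most $\sqrt{2/\pi}\,(1+x^2/2)$. For $|\mu|\le1$, (4) therefore follows from $\mathbb EK_t^2\le\mathbb E|m_{t-1}|/\sqrt2$ and $\mu^2/2\le\theta^2$. For $|\mu|>1$, the right side of (4) exceeds $1/(2\sqrt\pi s)>1$, because $s^2\le1/19$.

Since $V_n\le n^2s^2$, we have $1+\theta^2/s^2\le D^2/V_n$. By (4), the martingale $\sum_t(K_t-\mathbb E[K_t\mid\mathcal F_{t-1}])$ has second moment at most $r_nD^2$. Lemmas A.2 and A.3 now give
$$\Big\|\sum_t(K_t-A_t)\Big\|_2\le(\sqrt{r_n}+Cs)D,\qquad\Big\|\sum_tA_t\Big\|_2\ge(1-Cs)D.$$
As $r_n\ge s/\sqrt\pi$, the squared ratio is at most $(1+C\sqrt s)r_n$ for small $a$. Summing over coordinates proves the upper bound. ∎

### A.3 Proof of the Lower Bound

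Let a rule have error $R<\infty$, and fix $\delta\in(0,1/4]$. By Lemma A.4, choose a balanced sum $\chi=\sum_{j=1}^J\alpha_j\chi_{\nu_j,\tau_j}$ with
$$\|k\|_{\mathcal H}\|\chi\|_{\mathcal H}=1,\qquad\langle k,\chi\rangle\ge1-\delta.$$
This choice depends only on $\delta$. Below, $o(1)$ refers to $a\to0$ with $\delta$ fixed, and is uniform in $n,d,b$ and the rule.

**Step 1: the priors.** Let $\Pi_0$ be the point mass at $(\mu,\sigma)=(0,1)$. For $1\le j\le J$ and small $s$, define $\Pi_j$ by
$$\sigma=s\tau_j,\qquad\mu\sim\mathcal N\big(s\nu_j,\ s^2(1-s^2\tau_j^2)\big).$$
Write $\mathbb E_j$ for expectation over $\Pi_j$, the noise and the seed. Under $\Pi_j$,
$$m_t\sim\mathcal N(s\nu_j,s^2)\quad\text{for every }t.\tag{5}$$
This law does not depend on $\tau_j$. By Lemma A.2 and (3),
$$\frac1n\mathbb E_j\sum_tA_t=\mathbb E_j\psi(\mu/\sigma)+O(s)=\langle k,\chi_{\nu_j,\tau_j}\rangle+o(1).\tag{6}$$

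**Step 2: reduction to one coordinate.** Draw the parameters of the coordinates independently from a mixture of these priors. Give $\Pi_0$ relative weight $1$ and each other $\Pi_j$ relative weight $\delta V_n/(Jn^2)$. Average the inequality
$$\mathbb E\Big|\sum_t(u_t-A_t)\Big|^2\le R\,\mathbb E\Big|\sum_tA_t\Big|^2$$
over this draw. At least one coordinate satisfies the averaged inequality by itself. Fix that coordinate, and absorb all others into the seed.

Put $\mathcal E_j=\mathbb E_j(\sum_t(u_t-A_t))^2$. We have $D^2=V_n$ under $\Pi_0$ and $D^2\le2n^2$ always. Lemma A.2 therefore gives
$$\mathcal E_0+\frac{\delta V_n}{Jn^2}\sum_{j=1}^J\mathcal E_j\le(1+Cs)^2(1+2\delta)RV_n.\tag{7}$$
In particular, $\mathcal E_j\le C_\delta Rn^2$ for $j\ge1$. Combining this with (6),
$$\frac1n\sum_{j=1}^J\alpha_j\,\mathbb E_j\sum_tu_t\ge1-\delta-o(1)-C_\delta\sqrt R.\tag{8}$$

**Step 3: a test statistic.** Use the coordinates $x=m_{t-1}/s$ and $z=(g_t-m_{t-1})/s$. Under $\Pi_0$ their density is
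$$p(x,z)=s\,\varphi(x)\,\varphi(s(x+z)).$$
Under $\Pi_j$ they have a Gaussian density $q_j$ with mean $(\nu_j,0)$ and covariance
$$\begin{pmatrix}1&-s^2\tau_j^2\\-s^2\tau_j^2&(1+s^2)\tau_j^2\end{pmatrix}.$$
Let $Z_t$ be the value of $\sum_j\alpha_jq_j/p$ at step $t$.

As $s\to0$, $q_j$ tends to $\varphi(x)\chi_{\nu_j,\tau_j}$. Each function $s\,q_iq_j/p$ is the exponential of a quadratic polynomial whose coefficients converge. The limiting quadratic part is $-x^2/2-(\tau_i^{-2}+\tau_j^{-2})z^2/2$, which is negative definite. Dominated convergence gives
$$s\,\mathbb E_0Z_t^2=\sqrt{2\pi}\,\|\chi\|_{\mathcal H}^2+o(1)=\sqrt\pi+o(1).\tag{9}$$

**Step 4: different steps cannot cancel.** By (5) and balance, $\mathbb E_0[Z_tF(m_t)]=\sum_j\alpha_j\mathbb E_jF(m_t)=0$ for every bounded $F$. The same holds for $m_{t-1}$. Thus
$$\mathbb E_0[Z_t\mid m_{t-1}]=\mathbb E_0[Z_t\mid m_t]=0.$$
Under $\Pi_0$ the momentum is a Markov chain, and $Z_t$ is a function of $(m_{t-1},m_t)$. So $Z_t$ is orthogonal to every square-integrable function of $(m_r)_{r\le t-1}$ and the seed. It is also orthogonal to every such function of $(m_r)_{r\ge t}$ and the seed.

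Since $g_r$ is determined by $(m_{r-1},m_r)$, the update $u_r$ is a function of that pair and the seed. It follows that
$$\mathbb E_0Z_tu_r=\mathbb E_0Z_tZ_r=0\quad(r\ne t),\qquad\mathbb E_0Z_tm_r=0\quad(\text{all }r).$$
By the definition of $Z_t$, we also have $\mathbb E_0Z_tu_t=\sum_j\alpha_j\mathbb E_ju_t$. Cauchy–Schwarz and Lemma A.2, in which $S=\sum_tm_t$ under $\Pi_0$, now give
$$\sum_j\alpha_j\,\mathbb E_j\sum_tu_t=\mathbb E_0\Big[\sum_tZ_t\cdot\sum_t(u_t-m_t)\Big]\le\sqrt{n\,\mathbb E_0Z_1^2}\,\big(\sqrt{\mathcal E_0}+Cs\sqrt{V_n}\big).$$

**Step 5: conclusion.** Divide by $n$ and insert (7), (8) and (9). Use $\sqrt\pi V_n/(ns)=1/r_n$ and $s/\sqrt{r_n}\le C\sqrt s$. For all $a$ below a threshold depending only on $\delta$, we obtain
$$1-2\delta\le(1+2\delta)\sqrt{R/r_n}+C_\delta\sqrt R.$$
Equivalently,
$$R\ge r_n\Big(\frac{1-2\delta}{1+2\delta+C_\delta\sqrt{r_n}}\Big)^2.$$
Taking $\delta=1/4$ gives $R\ge c\min\{1,r_n\}$. If $a\to0$ and $n\sqrt a\to\infty$, then $r_n\to0$. Since $\delta$ is arbitrary, $\liminf\mathcal R_n^*/r_n\ge1$. Finally, $s\sim\sqrt{a/2}$, and $V_n\sim n$ when $na\to\infty$. ∎

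## Appendix B: Proof of Theorem 3.3

Divide each gradient coordinate by $\sigma_i$, which changes neither optimizer. We show that both are perturbations of the recursion with update $\psi(m_t)$.

**Bound on the lag.** Jensen's inequality and $\beta_1\le\beta_2$ give $m_t^2\le(a/b)v_t$. Both updates are therefore bounded by $\Lambda=\sqrt{a/b}\ge1$. By induction $\lambda|w_{t,i}|\le\Lambda$, so each weight moves by at most $2\eta\Lambda$ per step.

Fix a coordinate $i$ and either run, and put $\mu_t=F_i(w_{t-1})$. Then
$$|\mu_t-\mu_{t-j}|\le2\min\{G,\ j\eta L\Lambda\}.$$
The root mean square of this bound is at most $C\ell$ under the weights $a\beta_1^j$ or $b\beta_2^j$, also with $j+1$ in place of $j$ in the bound. Let $y_t=a\sum_j\beta_1^j\xi_{t-j,i}$. The triangle inequality and Lemma A.1(ii) give
$$|m_t-\mu_t|\le|y_t|+C\ell,\qquad|m_{t-1}-\mu_t|\le|y_{t-1}|+C\ell,$$
$$\Big|\sqrt{v_t}-\sqrt{1+\mu_t^2}\Big|\le W_t+C\ell.$$
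Moreover, $|\psi(m_t)|\le\min\{G,1\}+|y_t|$, so $\|\psi(m_t)\|_4\le C\vartheta$.

**Perturbation for AdamW.** We have
$$|A_t-\psi(m_t)|=|\psi(m_t)|\,\Big|\sqrt{1+m_t^2}-\sqrt{v_t}\Big|\,v_t^{-1/2}.$$
By Lemma A.1(i) and Hölder's inequality with exponents $4,8,8$, its $L^2$ norm is at most $C\vartheta(\sqrt a+\ell)$.

**Perturbation for AdamK.** Formula (2) applies with $\mu=\mu_t$. Since $1-e^{-x^2/2}\le|x|$,
$$\big\|\mathbb E[K_t\mid\mathcal F_{t-1}]-\psi(m_{t-1})\big\|_2\le C\vartheta(\sqrt a+\ell).$$
By (2), the martingale differences $K_t-\mathbb E[K_t\mid\mathcal F_{t-1}]$ have second moment at most $\mathbb E|\psi(m_{t-1})|\le\vartheta$.

Unrolling the weight decay multiplies the updates by deterministic monotone weights in $[0,1]$. The weighted martingale sum has norm at most $\sqrt{n\vartheta}$. By summation by parts, replacing $\psi(m_{t-1})$ with $\psi(m_t)$ in the weighted sum costs at most $C\vartheta\le C\sqrt{n\vartheta}$.

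**Comparison.** For $t\le n$, each run thus satisfies
$$w_{t,i}=(1-\eta\lambda)^tw_{0,i}-\eta\sum_{r=1}^t(1-\eta\lambda)^{t-r}\psi(m_{r,i})+e_{t,i},$$
where
$$\|e_{t,i}\|_2\le E:=C\eta\big(\sqrt{n\vartheta}+n\vartheta(\sqrt a+\ell)\big).$$
Let $\Gamma_t=\max_{r\le t}\max_i\|w^K_{r,i}-w^A_{r,i}\|_2$. The noise cancels in the difference of the two momenta, so $\|m^K_{r,i}-m^A_{r,i}\|_2\le L\Gamma_{r-1}$. Since $\psi$ is $1$-Lipschitz,
$$\Gamma_t\le2E+\eta L\sum_{r=0}^{t-1}\Gamma_r.$$
The discrete Grönwall inequality gives $\Gamma_n\le2Ee^{\eta Ln}$. ∎

## Appendix C: Proofs of Propositions 2.3 and 3.4

**Proof of Proposition 2.3.** Giving all coordinates the same parameters reduces the claim to $d=1$. For fixed hyperparameters, both AdamS and Adam have bounded updates. Scaling $(\mu,\sigma)$ up to infinity therefore reduces the claim to $\epsilon=0$.

Take $\mu=1$ and $\sigma\to0$. Then $u_t\to\kappa$ and $A_t\to1$, so
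$$\sqrt{\mathcal R_n(u)}\ge|1-\kappa|.\tag{10}$$

Next take $(\mu,\sigma)=(s,1)$. The variables $m=m_{t-1}\sim\mathcal N(s,s^2)$ and $g=g_t\sim\mathcal N(s,1)$ are independent. If $X$ is Gaussian with positive mean and density $p$, and $F$ is odd, then
$$\mathbb EF(X)=\int_0^\infty F(x)\big(p(x)-p(-x)\big)\,dx,\qquad p(x)\ge p(-x)\ \text{ for }x\ge0.$$
Apply this in $g$ to discard the term $ag$ in the numerator. Then apply it in $m$, using $\gamma m^2+(1-\gamma)g^2\le m^2+g^2$. This gives
$$\mathbb Eu_t\ge\kappa\beta_1\,\mathbb E\frac m{\sqrt{m^2+g^2}}.$$
For $x\in[s,2s]$, the density of $m$ satisfies $p(x)-p(-x)\ge c/s$, and
$$\mathbb E\frac x{\sqrt{x^2+g^2}}\ge cs\int_{2s}^1\frac{dz}z.$$
Hence $\mathbb Eu_t\ge c\kappa s\log(1/a)$. Lemma A.2 gives $\|\sum_tA_t\|_2\le Cns$, so
$$\sqrt{\mathcal R_n(u)}\ge c\kappa\log(1/a)-1.\tag{11}$$
If $c\kappa\log(1/a)\ge2$, then (11) gives $\mathcal R_n(u)\ge1$. Otherwise (10) gives $\mathcal R_n(u)\ge1-2\kappa\ge1-C/\log(1/a)$. The claim for $\kappa=1$ follows from (11). ∎

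**Proof of Proposition 3.4.** Fix $M>1$ and draw $\mu$ uniformly from $[1,2]$. Consider the three noise densities
$$p_1=\varphi,\qquad p_2=\varphi_M,\qquad p_3=\tfrac12(p_1+p_2).$$
Given the momentum noise $y=m_{t-1}-\mu$, the pair $(m_{t-1},g_t)$ has density $\mathbf 1_{[1,2]}(m-y)\,p_j(g-m+y)$. As $a\to0$, $y$ tends to zero in probability. Translation is continuous in $L^1$, so the law of the pair converges in total variation to the density $\mathbf 1_{[1,2]}(m)\,p_j(g-m)$.

This limit is linear in $p_j$. Since $|u_t|\le B$, the means $x_j=\frac1n\mathbb E_j\sum_tu_t$ satisfy
$$x_1=2x_3-x_2+o(1).\tag{12}$$

Let $\theta_j(\mu)=\mu/\sqrt{\mu^2+\operatorname{Var}p_j}$. By the weak law of large numbers, $A_t\to\theta_j(\mu)$ in probability. Lemma A.1(i) gives $\|A_t\|_4\le\|m_t\|_8\|v_t^{-1/2}\|_8\le C_M$, so the convergence also holds in $L^2$. By stationarity, it is uniform in $t$.

Suppose the rule has error $R\le1$, and let $\bar\theta_j$ be the average of $\theta_j(\mu)$. Applying the error bound for each $\mu$ and averaging gives
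$$|x_j-\bar\theta_j|\le\sqrt R\,\bar\theta_j+o(1).$$
We have $\bar\theta_1\ge1/\sqrt2$ and $\bar\theta_2,\bar\theta_3\le3/M$. Thus (12) implies
$$\frac{1-\sqrt R}{\sqrt2}\le\frac{18}M+o(1).$$
Letting $a\to0$ and then $M\to\infty$ proves the claim. ∎
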